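# When Is Punishment a Thermal Effect?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Hamiltonian treatment of the Public Goods game by Adami and Hintze, the help that punishment gives to cooperation disappears as the temperature $T$ goes to zero. We ask whether this is true of a large population that follows the stochastic adoption rule, and find that the answer depends on whether a player can change contribution and punishment in one move. Let groups have $k+1$ members, let $\epsilon>0$ be the fine and $\gamma>0$ the cost of punishing, and let the synergy $r$ satisfy $h=1-r/(k+1)>0$. If the two traits are revised separately, then on every finite network the stationary fraction of contributors is at most $10\,T\max(1,\epsilon/\gamma)/h$. If they can be revised jointly, as in the original simulations, no bound that vanishes with $T$ holds in general. On a ring with sufficiently large $k$ and $\gamma<h<\epsilon/k-\gamma$, nearly everyone contributes at all sufficiently low temperatures, provided the limit of infinite population is taken first.

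---

Punishment can make it unprofitable to cheat, but it is costly to carry out. A player surrounded by defectors does best by not punishing them, and a player who is not punished does best by defecting. Universal defection is therefore a strict Nash equilibrium however large the fine. Punishers do arise where there is nobody to punish, because there the trait is free and drifts. This suggests that the protection they offer is entropic, and should fade as selection becomes strong.

The spatial game with cooperators, defectors, moralists and immoralists was studied under imitation by Helbing et al. [1], and Hintze and Adami observed hysteresis in simulations of the game with punishment [2]. Adami and Hintze [3] then derived a closed formula for the level of cooperation on a chain from the partition function of a single group. (A different mapping to the Ising chain was proposed in [4].) Their formula does not contain the cost of punishment, and at zero temperature it predicts universal defection whenever the synergy is smaller than the group size.

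Whether the population itself behaves in this way is a separate matter. For games with an exact potential the stationary state is a Gibbs state [5], and the question is easy. The punishment game has such a potential only when fine and cost are equal. For other games there are characterizations of the zero-temperature limit at fixed population size [6], perturbation bounds whose constants grow with the number of strategy profiles [7], and bounds in terms of the heat released along paths [8]. The limits of low noise and large population need not commute [9], and we know of no earlier result that controls the punishment game at low temperature uniformly over networks.

Here we give such a result for players who revise one trait at a time. We also show that it fails, already in one dimension, when groups are large, punishment is strong and cheap, and both traits can change together. In that case punishment is carried along by changes of contribution. The importance of linkage between helping and punishing is known in population genetics [10], for different models and by different arguments.

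We begin with equal fine and cost, where a standard calculation suffices. We then treat separate revision on arbitrary networks, and finally joint revision on the ring.

## A. Public Goods game with equal fine and cost

Place $N$ players on the vertices of a finite simple graph, each with $k\ge1$ neighbors. Player $i$ has two binary traits: $d_i=1$ if it defects, and $p_i=1$ if it punishes. The pairs $(d_i,p_i)=(0,0),(1,0),(0,1),(1,1)$ are the strategies C, D, M and I. We call C and M *contributors*, D and I *defectors*, and M and I *punishers*.

Let $m_i$ be the number of defecting neighbors of $i$, and $n_i$ the number of punishing neighbors. Up to a term that does not depend on the player's own strategy, the payoffs of [1–3] are

$$
\Pi_i=\Big(h-\frac{\epsilon}{k}\,n_i\Big)d_i-\frac{\gamma}{k}\,m_i\,p_i,\qquad h=1-\frac r{k+1}. \tag{1}
$$

We assume $h,\epsilon,\gamma>0$ throughout. On a graph with other degrees we keep Eq. (1), with $k$ as a fixed constant, so that each act of punishment imposes the fine $\epsilon/k$ and costs $\gamma/k$.

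A proposed strategy is adopted with probability $\sigma(\beta\,\Delta\Pi_i)$. Here $\Delta\Pi_i$ is the player's gain from switching, $\beta=1/T$, and $\sigma(x)=1/(1+e^{-x})$. We compare two ways of making proposals.

* **Joint revision.** Each of the three other strategies is proposed to each player at rate one. This is the rule in the Methods of [3], written in continuous time.
* **Separate revision.** Only the two strategies that differ from the current one in a single trait are proposed, each at rate one. This is single-spin Glauber dynamics for the two traits.

For $T>0$ each rule has a unique stationary law, with expectation $\langle\cdot\rangle$. We write $N_+$ for the number of contributors and $\rho=\langle N_+\rangle/N$. The order parameter of [3] is $2\rho-1$.

The single-group calculation weights the states of a player and its neighbors by the Boltzmann factor of that player's payoff. The sum over neighbors factorizes, and predicts

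$$
\frac{1-\rho}{\rho}=e^{\beta h}\left(\frac{1+e^{-\beta\epsilon/k}}2\right)^{k}. \tag{2}
$$

For $k=2$ this is the formula of [3]. For every $k$ it gives $\rho\to0$ as $T\to0$.

This limit is correct on a *fixed* $k$-regular graph, under either rule. From any state the population can reach all-D by moves of rate at least $1/2$: first everyone stops punishing, and then everyone defects. All rates out of all-D vanish as $T\to0$. The limiting chain thus has all-D as its only stationary state, and the stationary laws converge to it.

When $\epsilon=\gamma$ the convergence is also uniform in the population. Every change of a player's own payoff then equals the change of

$$
\Phi=h\sum_i d_i-\frac\epsilon k\sum_i d_in_i ,
$$

so both rules obey detailed balance with weights $e^{\beta\Phi}$ [5]. Since $\Phi\le h(N-N_+)$, and all-D has $\Phi=hN$, we obtain $\langle e^{\beta hN_+}\rangle\le4^N$. By Jensen's inequality,

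$$
\rho\le \frac{T\ln 4}{h}\qquad(\epsilon=\gamma). \tag{3}
$$

For $\epsilon\ne\gamma$ detailed balance fails. Take neighbors $i,j$ and switch $d_i$ on, $p_j$ on, $d_i$ off and $p_j$ off. The product of the rates around this cycle is $e^{\beta(\epsilon-\gamma)/k}$ times the product around its reverse.

## B. Separate revision on arbitrary networks

Under separate revision the contribution trait responds to $\Phi$ at temperature $T$, and the punishment trait at temperature $T\epsilon/\gamma$. The population is thus a two-temperature kinetic Ising model (compare [11]). A system between two baths can work as an engine, so it is not evident that the higher temperature

$$
T_*=T\max(1,\epsilon/\gamma)
$$

limits what it can sustain. For this game it does.

**Theorem 1.** *Under separate revision, on every finite graph and for all $T,h,\epsilon,\gamma>0$,*

$$
\big\langle e^{hN_+/T_*}\big\rangle\le e^{10N},\qquad\text{and hence}\qquad \rho\le\frac{10\,T_*}{h}. \tag{4}
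$$

*In particular, $\rho\ge1/2$ requires $r\ge(k+1)(1-20\,T_*)$.*

We prove this by coupling the population to a process of tokens whose stationary law is explicit. Comparison by coupling is in the spirit of Holley [12]. The new ingredient is that tokens have fixed lifetimes, which absorb the delay with which players respond to their neighbors.

*Rates.* Put $c_i=1-d_i$, and call the $2N$ variables $c_i,p_i$ spins. Define

$$
\theta=\frac{hk}{\epsilon},\qquad \kappa=\frac{\beta\min(\epsilon,\gamma)}k,\qquad\text{so that}\quad\kappa\theta=\frac h{T_*}.
$$

Equation (1) and the inequality $\sigma(x)\le e^x$ give the following bounds.

* The spin $p_i$ turns on at rate at most $e^{-\kappa m_i}$, and off at rate at least $1/2$.
* If $n_i<\theta$, the spin $c_i$ turns on at rate at most $e^{-\kappa(\theta-n_i)}$, and off at rate at least $1/2$.

Give every spin an *up* clock and a *down* clock. These are independent Poisson processes of rate one, whose rings carry independent uniform marks in $[0,1]$. An up ring sets the spin to 1 if its mark is at most the current rate of turning on. A down ring sets it to 0 in the same way. We start from all-D, where every spin is 0.

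Call a down ring with mark at most $1/2$ a *reset*. A reset of $p_i$ always sets it to 0. A reset of $c_i$ does so whenever $n_i<\theta$.

*Requests.* Let $\tau=2\ln(3/2)$, and call the interval $(a\tau,(a+1)\tau]$ slot $a$, for $a=0,1,\dots$. A given spin has no reset in a given slot with probability $e^{-\tau/2}=2/3$. This is also the probability that a Poisson process of rate $(\ln3)/\tau$ has a point in the slot.

For each spin, and each slot in which it has no reset, place an independent copy of this Poisson process conditioned to be nonempty. Place nothing in the other slots. We call the new points *holds* and give them independent uniform marks. By construction, the holds of the different spins are independent Poisson processes, and they are independent of the up clocks.

A *request* is an up ring or a hold. The requests of each spin therefore form a marked Poisson process of rate $\lambda$, where

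$$
\lambda\tau=\tau+\ln3=\ln(27/4)<2. \tag{5}
$$

*Tokens.* An accepted request creates a token at its spin. A token at $c_i$ lives for time $2\tau$, and a token at $p_i$ for time $3\tau$. Let $z$ be the vector of token counts, and let $\nu_i$ be the number of neighbors $j$ of $i$ such that $p_j$ carries a token. Define

$$
E(z)=\kappa\sum_i e_i,\qquad
e_i=\begin{cases}\theta&\text{if $c_i$ carries a token},\\ \min(\nu_i,\theta)&\text{otherwise}.\end{cases}
$$

We call $i$ *saturated* if $e_i=\theta$. Adding a token never lowers $E$. A request is accepted if its mark is at most $e^{-\Delta E}$, where $\Delta E$ is the increase that its token would cause.

The tokens are driven by the requests alone, so their law can be found without reference to the players. We use the insensitivity theorem for stochastic networks [13, Theorem 2 and Example 2] in the following form. Suppose that tokens of finitely many classes $v$ arrive at bounded rates $\phi_v(z)$ and live for times $\ell_v$, and that a probability law $\pi$ satisfies

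$$
\pi(z)\,\phi_v(z)=\pi(z+1_v)\,(z_v+1)/\ell_v\qquad\text{for all }z,v.
$$

Then the process of counts and residual lifetimes has a stationary law under which the counts have law $\pi$.

In our case $\phi_v(z)=\lambda e^{E(z)-E(z+1_v)}$, and the condition holds for

$$
\pi(z)=\frac1Z\,e^{-E(z)}\prod_v\frac{(\lambda\ell_v)^{z_v}}{z_v!}. \tag{6}
$$

The empty configuration shows that $Z\ge1$. We start the tokens in this stationary state, independently of all clocks and holds.

*Comparison.* We claim that almost surely, for all players and at all times,

$$
p_i=1\ \Rightarrow\ p_i\text{ carries a token},\qquad c_i=1\ \Rightarrow\ i\text{ is saturated}. \tag{7}
$$

This holds at time zero. Spins and counts are right-continuous and have finitely many jumps in bounded intervals, and almost surely no two rings, holds or expirations coincide. If (7) ever fails, it therefore fails at a first time $t$, and it holds just before every request up to and including time $t$. These requests have two properties.

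(i) *An up ring that changes a spin from 0 to 1 is accepted.* For $p_i$, the increase $\Delta E$ is at most $\kappa$ times the number of unsaturated neighbors. These neighbors are defectors by (7), so $\Delta E\le\kappa m_i$, while the mark is at most $e^{-\kappa m_i}$. For $c_i$, either $i$ is saturated and $\Delta E=0$, or $n_i\le\nu_i<\theta$. In the latter case the mark is at most $e^{-\kappa(\theta-n_i)}\le e^{-\kappa(\theta-\nu_i)}=e^{-\Delta E}$.

(ii) *A request at a spin that already equals 1 is accepted.* Indeed, (7) gives $\Delta E=0$.

Suppose now that $p_j=1$ at a time $s\le t$ in slot $a$. If $p_j$ turned on during $((a-1)\tau,s]$, then by (i) a token was created in that interval. Otherwise $p_j=1$ throughout slot $a-1$. That slot then has no reset, so it has a hold, which is accepted by (ii). In both cases a token of lifetime $3\tau$ was created in $((a-1)\tau,s]$. Hence

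$$
p_j\text{ carries a token from time $s$ to the end of slot }a+1. \tag{8}
$$

Taking $s=t$ proves the first implication in (7) at time $t$.

Next suppose that $c_i=1$ at time $t$, and that $t$ lies in slot $a$. There are three cases.

* The spin turned on during $((a-1)\tau,t]$. By (i) it received a token, which is still alive at $t$.
* It was 1 throughout slot $a-1$ and had no reset there. By (ii) a hold in that slot gave it a token, which is still alive at $t$.
* It was 1 throughout slot $a-1$ and had a reset there, at time $s$. The reset had no effect, so $n_i\ge\theta$ at time $s$. Applying (8) to these punishing neighbors gives $\nu_i\ge\theta$ at time $t$.

In each case $i$ is saturated at time $t$. This contradicts the choice of $t$ and proves (7).

It follows from (7) that $\kappa\theta N_+\le E(z)$ at all times. Using (6) and then (5),

$$
\mathbb E\,e^{\kappa\theta N_+(t)}\le\sum_z\pi(z)e^{E(z)}\le\prod_ve^{\lambda\ell_v}=e^{5\lambda\tau N}\le e^{10N}.
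$$

Letting $t\to\infty$ gives the first bound in (4), and Jensen's inequality gives the second. ∎

The factor $\epsilon/\gamma$ cannot be removed. Fix $T\le\gamma\le\epsilon$ and take any regular graph of degree $\lfloor kT/\gamma\rfloor$. (For $T=\gamma$ this is the usual degree $k$.) Each $p_i$ turns on at rate at least $\sigma(-1)$ and off at rate at most $\sigma(1)$, so in the stationary state the $p_i$ dominate independent variables of mean $1/(1+e)$. Stationarity of $c_i$ gives $\langle c_i\rangle=\langle\sigma(\beta(\epsilon n_i/k-h))\rangle$. By the law of large numbers,

$$
\liminf_{k\to\infty}\rho\ \ge\ \sigma\Big(\beta\Big[\frac{T_*}{1+e}-h\Big]\Big).
$$

For $T\le\gamma\le\epsilon$, the supremum of the values of $h$ at which some network and some $k$ give $\rho\ge1/2$ therefore lies between $T_*/(1+e)$ and $20\,T_*$.

## C. Joint revision in one dimension

We now restore the moves C ↔ I and D ↔ M. The players sit on a ring, and each interacts with the $R=k/2$ nearest players on either side.

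**Theorem 2.** *For every $\delta\in(0,1)$ there is a $k_0$ with the following property. Let $k\ge k_0$ be even and let*

$$
0<\gamma<h<\epsilon/k-\gamma. \tag{9}
$$

*Then there is a $T_0>0$ such that, under joint revision on the ring,*

$$
\liminf_{N\to\infty}\rho\ \ge\ 1-\delta\qquad\text{for all }0<T\le T_0 .
$$

We first identify the rates at $T=0$. Call a player *punished* if $n_i\ge1$. Call it *mismatched* if it is a punished defector or an unpunished contributor. The cost of punishing lies between 0 and $\gamma$. By (9), an unpunished player therefore prefers both D and I to both C and M, and a punished player has the opposite preference. As $T\to0$ the rates converge to the following.

* A mismatched player changes its contribution at rate 2. It ends up as a punisher at rate 1, and as a non-punisher at rate 1. Other players never change their contribution.
* With its contribution unchanged, a player with a defecting neighbor stops punishing at rate 1 and never starts. A player without a defecting neighbor starts and stops at rate $1/2$.

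In particular, a punisher stops at a total rate between $1/2$ and $2$, and a non-punisher starts at a total rate of at most $3/2$. We write $\mathcal G_0$ for the generator with these rates, and $\mathcal G_T$ for the generator at temperature $T$.

The mechanism is visible in the first rule. Half of the players who begin to defect do so as immoralists, and one immoralist deters all of its neighbors. We turn this into two drift inequalities.

A *block* is an interval of $L=\lfloor R/2\rfloor$ players, so that all players in two adjacent blocks are neighbors of one another. Write $d(B)$ for the number of defectors in a block $B$. A set of players is *policed* if it contains a punisher. We take $N$ much larger than $R$.

*Defectors rarely take over a block.* Define

$$
F_B=\begin{cases}(3/2)^{d(B)}&\text{if $B$ is policed},\\ 3\,(3/2)^{d(B)}&\text{otherwise}.\end{cases}
$$

Suppose that $B$ is not policed. The only moves that raise $F_B$ are the moves C → D of unpunished players, each of which multiplies it by $3/2$. The same player moves C → I at the same rate, which multiplies $F_B$ by $1/2$. These contributions cancel, so $\mathcal G_0F_B\le0$.

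Suppose that $B$ is policed, and fix a punisher $j\in B$. All other players of $B$ are punished, so their moves cannot raise $F_B$. At least $d(B)-1$ of them are defectors, and each of these multiplies $F_B$ by $2/3$ at rate 2. Player $j$ has three moves of rate at most one, each of which multiplies $F_B$ by at most $9/2$. Therefore

$$
\mathcal G_0F_B\le(3/2)^{d(B)}\Big[\tfrac{21}2-\tfrac23\big(d(B)-1\big)\Big].
$$

The right side is negative for $d(B)\ge17$. There is thus an absolute constant $A\ge1$ such that, in every configuration,

$$
\mathcal G_0F_B\le A-1. \tag{10}
$$

*A contributor suffices to convert the next block.* Let $Q$ be the union of $B$ and an adjacent block. Define

$$
V_{B,Q}=d(B)+\begin{cases}0&\text{if $Q$ is policed},\\ 36&\text{if $Q$ is not policed and contains a mismatched player},\\ 40&\text{otherwise}.\end{cases}
$$

We claim that

$$
\mathcal G_0V_{B,Q}\le-2\qquad\text{whenever $d(B)\ge64$ and $Q$ contains a contributor.} \tag{11}
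$$

Write $V=V_{B,Q}$ and consider the three cases in its definition.

First suppose that $Q$ is policed, and fix a punisher $j\in Q$. Only the three moves of $j$ can raise $V$, each by at most 41. At least $d(B)-1$ other players of $B$ are punished defectors, and each lowers $V$ by one at rate 2. Hence $\mathcal G_0V\le123-2(d(B)-1)\le-2$.

In the other two cases $Q$ is not policed. The punishers to its left then punish an initial segment of $Q$, and those to its right punish a final segment. The unpunished players of $Q$ form an interval $U$, possibly empty. Let $W$ be the set of defectors in $Q$. By hypothesis $W$ is neither empty nor all of $Q$. A mismatched player exists in $Q$ exactly when $U\ne W$.

Suppose that $U\neq W$. Each mismatched player of $Q$ has two moves of rate one that change its contribution. One makes $Q$ policed and changes $V$ by at most $1-36$. The other changes $V$ by at most $1+4$. All remaining moves in $Q$ create a punisher and lower $V$. Moves in $Q$ thus contribute at most $-30$ to $\mathcal G_0V$.

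A move outside $Q$ raises $V$, by 4, only if it turns $U$ into $W$. This requires $W$ to be an interval, with left end $x$, say. A move on the left must then change the punished initial segment into the part of $Q$ to the left of $x$. If the segment grows, the player at $x-1-R$ has started to punish, which has rate at most $3/2$. If it shrinks, the nearest punisher to the left of $Q$ has stopped, which has rate at most 2. The same holds on the right. The total rate of these moves is at most 7, and $\mathcal G_0V\le-30+28=-2$.

Finally suppose that $U=W$. No move changes $d(B)$, so no move raises $V$. There are consecutive sites $x\in W$ and $y\in Q\setminus W$, and $y$ is punished while $x$ is not. Apart from $x$, which does not punish, only one neighbor of $y$ is not a neighbor of $x$. That player is therefore the only punisher of $y$. It stops at rate at least $1/2$, which makes $y$ mismatched and lowers $V$ by 4. Hence $\mathcal G_0V\le-2$, and (11) is proved.

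The functions $F_B$ and $V_{B,Q}$, and the rates that affect them, involve only a fixed window of players. The rates converge as $T\to0$. We can therefore choose $T_0>0$, independent of $N$, such that for $T\le T_0$

$$
\mathcal G_TF_B\le A\ \text{ always},\qquad \mathcal G_TV_{B,Q}\le-1\ \text{ under the conditions of (11)}. \tag{12}
$$

The first inequality says that a block with few defectors is lost only after a time exponential in $L$. The second says that such a block converts its neighbors in a time of order $L$. Both hold whatever the rest of the ring does. In the Methods we deduce Theorem 2 from (12) by a comparison with oriented percolation.

## D. Discussion

For separate revision, the thermal picture of punishment survives the loss of detailed balance. No population structure can hold a majority of contributors against a temptation $h$ larger than $20\,T_*$. This is much more restrictive than Eq. (2) for large groups. At fixed $T$, the value of $h$ at which Eq. (2) gives $\rho=1/2$ tends to $\epsilon/2$ as $k\to\infty$, however low the temperature.

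For joint revision the thermal picture can fail completely. Under the hypotheses of Theorem 2,

$$
\lim_{N\to\infty}\lim_{T\to0}\rho=0,\qquad\text{but}\qquad\liminf_{T\to0}\,\liminf_{N\to\infty}\rho\ge1-\delta .
$$

The second limit drops to zero if we forbid the double moves, by Theorem 1. It also drops to zero if we keep the rule and raise the cost to $\gamma=\epsilon$, by Eq. (3). For large groups, then, the level of cooperation cannot be given by a formula that omits the cost of punishment. Nor can it be determined by the payoffs, the network and the temperature alone, since the two rules share all three.

The role of the immoralist deserves comment. Whenever it has a defecting neighbor, an immoralist earns less than a plain defector would in its place. It is nevertheless adopted, because a player compares a proposal with its current strategy and not with the best one. This supplies punishers exactly where defection is spreading, at a rate that does not vanish with $T$.

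These results have limits. The constant in Theorem 1 is not optimized. Theorem 2 requires one fine to outweigh the temptation together with the largest possible cost of punishing, and its hypotheses force $\epsilon/\gamma>2k$. Our proof also gives a very large $k_0$. It does not decide the three-player chain, and it does not conflict with the simulations of that chain in [3]. The smallest group size, and the smallest ratio of fine to cost, at which cooperation survives as $T\to0$ remain open.

## Methods

We complete the proof of Theorem 2. The contour argument is the standard one for oriented percolation [14]. Because the blocks are not independent, we obtain the necessary product bound from supermartingales.

*Faults.* Put $\alpha=\delta/2$ and call a block *good* if $d(B)\le\alpha L$. Assume $\alpha L\ge64$ and $0<T\le T_0$. Lay out consecutive blocks, indexed by integers, on a stretch that covers less than half of the ring. Divide time into *rounds* of length $L^2$.

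A block $B$ is *faulty* in a round if one of the following five events occurs, where $B'$ is either of its two adjacent blocks.

1. $B$ is good at the start of the round, and $d(B)=L$ at some time during it.
2. Throughout the round, $B$ contains a contributor and $d(B')\ge64$.
3. At some time during the round $d(B')<64$, but $B'$ is not good at its end.

If $B$ is good at the start of a round and is not faulty, then both adjacent blocks are good at the end.

For each event we construct a bounded nonnegative supermartingale $X_t$, $0\le t\le L^2$, whose final value is at least one on that event. Time is measured from the start of the round. In each case the supermartingale property follows from (12) and Dynkin's formula.

For event 1, take $X=0$ if $B$ is not good initially. Otherwise take

$$
X_t=(2/3)^{L}\big[F_B(t)+A(L^2-t)\big],
$$

stopped when $d(B)=L$.

For event 2, let $Q=B\cup B'$ and take

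$$
X_t=e^{(t-L^2)/(2L)}\big[1+V_{B',Q}(t)\big],
$$

stopped when either condition of the event first fails. Its drift is nonpositive because $1+V_{B',Q}\le L+41\le2L$.

For event 3, keep $X$ equal to $(2/3)^{\alpha L}[3(3/2)^{64}+AL^2]$ until the first time that $d(B')<64$. From then on take

$$
X_t=(2/3)^{\alpha L}\big[F_{B'}(t)+A(L^2-t)\big].
$$

The switch can only lower $X$.

Whatever the configuration at the start of the round, all these processes have $X_0\le\eta$, where

$$
\eta=\max\Big\{(2/3)^L\big[3(3/2)^{\alpha L}+AL^2\big],\ \ 2Le^{-L/2},\ \ (2/3)^{\alpha L}\big[3(3/2)^{64}+AL^2\big]\Big\}.
$$

This number depends only on $L$ and $\delta$, and tends to zero as $L\to\infty$. We assume $5\eta<1$.

Since $R\le3L$, the processes attached to $B$ jump only when a player within four blocks of $B$ moves. Processes attached to blocks whose indices differ by at least nine therefore have no common jumps. They are nonnegative and of finite variation, so by the product rule their product is a supermartingale. Summing over the five possible events for each block, we find that $j$ such blocks are all faulty in a round with probability at most $(5\eta)^j$, conditionally on the past.

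Now let $\mathcal S$ be any finite set of pairs (block, round). At least a ninth of its elements have the same block index modulo nine. Applying the preceding bound round by round gives, for every initial configuration,

$$
\mathbb P(\text{all of $\mathcal S$ are faulty})\le(5\eta)^{|\mathcal S|/9}. \tag{13}
$$

*Contours.* Let $S$ be a positive integer. Suppose that block $b$ is good at time zero, where $b$ is even and $|b|\le S/3$. We bound the probability that block 0 is not good after $2S$ rounds.

Let the lattice point $(u,v)$ stand for block $b+u-v$ at the start of round $u+v$, with rounds numbered from zero. The target is the point $(u_*,v_*)=(S-b/2,\,S+b/2)$. With $w=\min(u_*,v_*)$ we have

$$
|u_*-v_*|\le w/2,\qquad u_*+v_*\le3w.
$$

Draw the points of $\{0,\dots,u_*\}\times\{0,\dots,v_*\}$ as unit squares tiling a rectangle. Let $K$ be the set of squares that can be reached from $(0,0)$ by steps to the east or north, each leaving a square that is not faulty. Every square of $K$ is good.

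Suppose that the target is not in $K$. Orient each edge between a square of $K$ and another square of the rectangle not in $K$ so that $K$ lies on its right. At each interior vertex, as many oriented edges enter as leave. The left and top sides of the rectangle lead from a corner square in $K$ to one outside $K$, so one more oriented edge starts on these sides than ends on them. Hence there is a self-avoiding oriented path from the left or top side to the bottom or right side. Let $\ell$ be its length.

If the path joins left to bottom, or top to right, at least half of its steps go east or south. If it joins opposite sides, then $\ell>w$, and its west and north steps outnumber the others by at most $|u_*-v_*|\le\ell/2$. In all cases at least $\ell/4$ steps go east or south.

Each such step has on its right a square of $K$ whose northern or eastern neighbor is not in $K$. That square is faulty, and it arises from at most two steps. The path thus determines at least $\ell/8$ faulty squares.

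For $\ell\le w$ the path must start within distance $\ell$ of the lower left or the upper right corner, which leaves at most $2\ell$ starting points. For $\ell>w$ there are at most $u_*+v_*\le3\ell$ starting points. There are consequently at most $\ell\,3^\ell$ possible paths of length $\ell$. By (13), the target fails to be good with probability at most

$$
\chi=\sum_{\ell\ge1}\ell\,3^\ell\,(5\eta)^{\ell/72}.
$$

Choose $k_0$, depending only on $\delta$, so that for $k\ge k_0$ the assumptions on $L$ made above hold and $\chi\le\delta/2$.

*The stationary state.* Realize the dynamics by giving each player a Poisson clock of rate one for each strategy, with uniform marks deciding adoption. A proposal of the current strategy has no effect. At fixed $T>0$, all adoption probabilities exceed a positive constant that does not depend on $N$.

Consider the event that, in the unit of time before time zero, every player of a given block receives exactly one proposal, namely C, with a mark below this constant. On this event the block is good at time zero. Its probability $q>0$ does not depend on $N$, and these events are independent for disjoint blocks.

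There are at least $S/6$ even indices $b$ with $|b|\le S/3$. In the stationary state, the probability that none of these blocks is good is therefore at most $(1-q)^{S/6}$. For $N$ large enough to contain all the blocks involved, the contour bound and stationarity give

$$
\mathbb P(\text{block 0 is not good})\le\chi+(1-q)^{S/6}.
$$

The stationary law is unique, and hence invariant under rotations of the ring. Writing $B_0$ for block 0, we obtain

$$
1-\rho=\frac{\langle d(B_0)\rangle}{L}\le\alpha+\chi+(1-q)^{S/6}\le\delta+(1-q)^{S/6}.
$$

Letting $N\to\infty$ and then $S\to\infty$ proves Theorem 2. ∎

## References

[1] D. Helbing, A. Szolnoki, M. Perc, and G. Szabó, Evolutionary establishment of moral and double moral standards through spatial interactions, PLoS Comput. Biol. **6**, e1000758 (2010).

[2] A. Hintze and C. Adami, Punishment in public goods games leads to meta-stable phase transitions and hysteresis, Phys. Biol. **12**, 046005 (2015).

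[3] C. Adami and A. Hintze, Thermodynamics of evolutionary games, arXiv:1706.03058.

[4] C. Benjamin and S. Sarkar, Triggers for cooperative behavior in the thermodynamic limit: a case study in Public goods game, arXiv:1804.06465.

[5] L. E. Blume, The statistical mechanics of strategic interaction, Games Econ. Behav. **5**, 387 (1993).

[6] C. Alós-Ferrer and N. Netzer, The logit-response dynamics, Games Econ. Behav. **68**, 413 (2010).

[7] O. Candogan, A. Ozdaglar, and P. A. Parrilo, Dynamics in near-potential games, arXiv:1107.4386.

[8] C. Maes and K. Netočný, Heat bounds and the blowtorch theorem, arXiv:1207.1122.

[9] J. Miękisz, Stochastic stability in spatial games, J. Stat. Phys. **117**, 99 (2004).

[10] L. Lehmann, F. Rousset, D. Roze, and L. Keller, Strong reciprocity or strong ferocity? A population genetic view of the evolution of altruistic punishment, Am. Nat. **170**, 21 (2007).

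[11] Z. Rácz and R. K. P. Zia, Two-temperature kinetic Ising model in one dimension: steady-state correlations in terms of energy and energy flux, Phys. Rev. E **49**, 139 (1994).

[12] R. Holley, Remarks on the FKG inequalities, Commun. Math. Phys. **36**, 227 (1974).

[13] S. Zachary, A note on insensitivity in stochastic networks, J. Appl. Probab. **44**, 238 (2007); arXiv:math/0611526.

[14] R. Durrett, Oriented percolation in two dimensions, Ann. Probab. **12**, 999 (1984).
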